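# Optimal Learning-Rate Tuning under μP Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Worst-Case Inapproximability for Two Trained Layers on a Compact Search Interval**

## Abstract

Learning-rate transfer under μP reduces tuning at large width to minimizing one limiting loss curve. We show that this one-dimensional problem is intractable in the worst case. Consider a linear μP network with two trained matrices, squared loss, and $T$ full-batch gradient steps, where $T$ is given in unary. It is NP-hard to approximate the smallest infinite-width training loss over constant learning rates in $[0,1]$ within a factor $2^{T^{1/12}}$. The hard datasets have orthogonal inputs and a Gram matrix of condition number at most $36$. Their labels span an exponential range and lie very close to a single eigenspace, the configuration in which the two-step optimizer is known to be nonunique. The same hardness holds for two-layer linear networks of any finite width with a known nondegenerate initialization. After symmetrizing the data, it also holds for infinite-width networks with one hidden ReLU, GELU, SiLU or softplus layer. With only one trained linear layer, the tuning problem is convex.

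## 1 Introduction

Under the maximal-update parametrization (μP), the loss after a fixed number of updates converges, as a function of the learning rate, when the width grows [18, 19]. This convergence is the basis for tuning on a small proxy and reusing the result. The approach needs the limiting curve to exist, to single out good learning rates, and to permit finding them at reasonable cost.

The first two requirements have been studied in linear networks. Hayou [10] proves transfer on compact search intervals when the limiting minimizer is unique. Feng [4] solves the case of two trained matrices and two updates. There the minimizer is unique for generic data, but there are exactly three tied minimizers when the labels lie in one positive eigenspace of the Gram matrix. Feng asks what happens at longer horizons, and which tied branches are selected when the data are perturbed.

This paper concerns the third requirement. At any fixed horizon, the optimizer can be found from the critical points of a polynomial. The degree of that polynomial grows exponentially with the horizon, but the model has much structure: the predictor is linear, the regression problem is least squares, and only one scalar is tuned.

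We ask three questions. Does this structure permit efficient tuning at a general horizon? If exact tuning is hard, can one efficiently come within a large factor of the best loss? Is the difficulty tied to infinite width, or to an ill-conditioned Gram matrix?

**Main contributions.** All statements concern the training loss of full-batch gradient descent, a constant learning rate in $[0,1]$, and worst-case data written with polynomially many bits.

1. We prove that the optimal loss of the infinite-width two-matrix linear model is NP-hard to approximate within a factor $2^{T^{1/12}}$ (Theorem 3.2).
2. The hard instances are well-conditioned perturbations of Feng's exceptional family. Resolving the ties near that family therefore encodes an NP-complete problem at long horizons.
3. The same theorem holds for two-layer linear networks of every finite width, including width one, when the initialization is known and nondegenerate.
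4. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time tuning procedure, with or without proxies, guarantees this approximation factor. The hardness extends to infinite-width one-hidden-layer networks with standard rectifying activations (Section 7).

## 2 Related work and positioning

**μP and hyperparameter transfer.** Besides [4, 10], rates of transfer and the resulting savings in grid search are studied in [7, 14, 17]. The explicit infinite-width dynamics of linear networks appear in [3, 18]. These works describe the limiting curve or compare optimizers across widths. We study the cost of optimizing the curve.

**Complexity of step-size tuning.** Gupta and Roughgarden [8] bound the sample complexity of choosing a step size. The closest hardness result is due to Sharma [15], who proves that empirical risk minimization over a scalar step size is NP-hard, with a constant additive gap. Its input is a collection of purpose-built two-dimensional objectives with discontinuous pieces. Our input is a single least-squares problem for a standard network, and our gap is a superpolynomial factor. Chatziafratis, Roughgarden and Wang [1] simulate computations by online gradient descent, using a designed sequence of examples. Full-batch training offers no such sequence, so our instance must be stored in the spectrum and the labels.

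**Large-step dynamics and borrowed ideas.** Cubic maps and chaos in gradient descent on factorized models are analyzed in [2, 11], and fractal dependence on learning rates is observed in [16]. Plaisted [13] and Perrucci and Sabia [12] obtain hardness for succinctly described univariate polynomials. They are free to design the polynomial, whereas ours is dictated by gradient descent. Our combinatorial gadget adapts the shortest-superstring reduction of Gallant, Maier and Storer [5]. The reduction from rectified to linear networks on symmetric data is also known [9]. The new step is to force an unmodified training run to write a string, and to make the training loss check it.

## 3 Problem setup and why tractability matters

For data $(x_j,y_j)\in\mathbb R^d\times\mathbb R$, $0\le j<m$, consider

$$f(x)=u^\top Wx,\qquad \mathcal L(W,u)=\frac1{2m}\sum_j\big(f(x_j)-y_j\big)^2,\tag{1}$$

where $W\in\mathbb R^{n\times d}$ and $u\in\mathbb R^n$. Both layers are updated simultaneously:

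$$(W,u)\leftarrow(W,u)-\eta\nabla\mathcal L(W,u).\tag{2}$$

Write $\mathcal L^{(T)}(\eta)$ for the loss after $T$ updates, $K$ for the Gram matrix of the inputs, and $e_0,\dots,e_{d-1}$ for the standard basis. We call an initialization *nondegenerate* if

$$u\ne0,\qquad \|We_j\|\le 2^d\|u\|\quad\text{for all }j.\tag{3}$$

The μP model of [4, 10] with two trained matrices is $V^\top W_2W_1W_0x$, with $W_0$ and $V$ frozen. The initial entries are independent centered Gaussians, of variance $1/d$ in $W_0$, $1/n$ in $W_1,W_2$, and $1/n^2$ in $V$. Its limit has the following known description [3, 4, 18].

**Proposition 3.1 (The limit as a finite network).** *For fixed data and $T$, the μP loss converges almost surely as $n\to\infty$. The limit $\mathcal L_\infty^{(T)}$ is the loss of (1)–(2) with inputs $x_j/\sqrt d$ and initialization $(W\ \ u)=I_{d+1}$.*

*Proof.* For $n\ge d$, write $W_0=OR$ with $R=(W_0^\top W_0)^{1/2}$. Put $W=W_1O$ and $u=W_2^\top V/\|V\|$. Differentiation shows that $(W,u)$ follows (2) with inputs $\|V\|Rx_j$. The loss is a polynomial in $\eta$, these inputs, and the initial Gram matrix of $(W\ \ u)$. Almost surely, $\|V\|R\to d^{-1/2}I_d$ and this Gram matrix tends to $I_{d+1}$. □

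### 3.1 The first intractable model

If $u$ is frozen, the loss has the form $\sum_i w_i(1-\eta\nu_i)^{2T}$ with $w_i\ge0$. This is convex in $\eta$ and can be minimized by bisection. If both layers are trained, the loss has degree at most $2(3^T-1)$, so real-root isolation is efficient for bounded $T$. Our main theorem concerns two trained layers with $T$ part of the input.

**Theorem 3.2 (Inapproximability of the optimal learning rate's loss).** *Let $\mathcal L^{(T)}$ denote either*

- *the μP limit $\mathcal L_\infty^{(T)}$, or*
- *the loss of (1)–(2), for any fixed family of rational nondegenerate initializations, of arbitrary widths, computable from $d$ in time polynomial in $d$.*

*Given rational data, a horizon $T$ in unary, and a rational $\gamma>0$, it is NP-hard to distinguish between*

$$\min_{\eta\in[0,1]}\mathcal L^{(T)}(\eta)\le\gamma\qquad\text{and}\qquad\min_{\eta\in[0,1]}\mathcal L^{(T)}(\eta)>2^{T^{1/12}}\gamma .$$

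*This remains true when $m=d$, $K$ is diagonal with condition number at most $36$, and $\|y-y_0e_0\|\le2^{-\sqrt T}\|y\|$.*

*Proof sketch.* We reduce from directed Hamiltonian path [6]. Sample $0$ drives a chaotic scalar orbit, whose itinerary is a string determined by $\eta$. The other samples, called *probes*, have labels too small to disturb the orbit, but their residuals test the string. Sections 4–6 construct and analyze the probes. Appendix A.8 completes the proof. □

## 4 The hard learning-rate landscape

### 4.1 A string problem

Take a nonempty directed graph without loops or multiple edges, and add a sink receiving an edge from every other vertex. This preserves the existence of a Hamiltonian path. Call the result $G$.

Each vertex $v$ gives two letters, $v$ and $\bar v$. The *dominoes* are the two-letter words $v\bar v$, one for each vertex, and $w\bar v$, one for each edge $v\to w$. Let $k\ge3$ be their number, and let $n_a$ be the number of dominoes containing the letter $a$. List the out-neighbors of each $v$ cyclically as $w_0,w_1,\dots$. Define *keywords* $\omega$ and *quotas* $\theta_\omega$ as follows.

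| Keyword $\omega$ | Quota $\theta_\omega$ |
|---|---|
| each letter $a$ | $n_a$ |
| each domino $w\bar v$ | $n_w+1$ |
| $w_{i-1}\bar v\,w_i$, for each edge $v\to w_i$ | $n_{w_{i-1}}+2$ |
| $\bar v\,w_i\bar v$, for each edge $v\to w_i$ | $n_{\bar v}+2$ |

A *weighted text* is a finite sequence of letters $a_i$ with weights $l_i\in(0,1]$. An occurrence of a word is *counted* if all its positions except possibly the last have weight $1$. Its value is then the weight of its last position. Let $C(\omega)$ be the total value of the counted occurrences of $\omega$, and define the *score*

$$S(\omega)=\sum_{\omega'\text{ a nonempty prefix of }\omega}C(\omega').$$

Fix an even integer $N\ge2k$ that exceeds a sufficiently large absolute constant. All implied constants below are absolute.

**Lemma 4.1 (Quotas encode Hamiltonian paths).** *If $G$ has a Hamiltonian path, some concatenation of the $k$ dominoes, with unit weights, meets every quota. Conversely, let $\zeta=1/(20N^2)$. If a weighted text has total weight at most $2k+\zeta$ and $S(\omega)\ge\theta_\omega-\zeta$ for every keyword, then $G$ has a Hamiltonian path.*

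*Proof sketch.* The short keywords round the text to an ordering of the dominoes. The long keywords force consecutive vertex dominoes to follow edges. See Appendix A.1. □

### 4.2 The dataset

Set

$$\begin{gathered}\Delta=N^3,\quad p=N^9,\quad H=2kp,\quad \ell_0=N^{11},\quad J=N^{12},\quad \ell_1=N^{23},\\ \ell=\ell_0+H+\ell_1,\qquad\delta=3^{N-\ell_0},\qquad\varepsilon=3^{-N^{35}},\\ T_0=N^{36},\quad T_1=T_0+\ell_0,\quad T_2=T_1+H,\quad T=T_2+\ell_1.\end{gathered}\tag{4}$$

The intended run leaves the neighborhood of the origin at time $T_0$ and rests near a fixed point until $T_1$. It then writes one letter every $p$ steps until $T_2$, and rests again until $T$.

Let $Z(\varphi)=4\sin^2\pi\varphi$. Give the letters distinct *codes* $c_a\in3^{-N}\mathbb Z\setminus3^{1-N}\mathbb Z$ with $|c_a-1/18|\le3N\cdot3^{-N}$. For a keyword $\omega=\omega_1\cdots\omega_r$, define

$$c(\omega)=\sum_{i=1}^rc_{\omega_i}3^{-(i-1)p}+\tfrac12\,3^{-rp}.\tag{5}$$

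A probe consists of a relative eigenvalue $\lambda$ and a tolerance $\tau$. There are two kinds.

**Stable probes.** The eigenvalue ranges over the *grid* $\{1/4+iN^{-24}:i\in\mathbb Z\}\cap[1/4,2/5]$ and the *cluster* $\{1/2-i\delta:1\le i\le J\}$. The tolerance is

$$\tau=3^{\Delta}\big(1-2(1-\delta)\lambda\big)^{\ell_1}.\tag{6}$$

**Unstable probes.** There is one for $(c,\theta)=(1/18,0)$, and one for $(c,\theta)=(c(\omega),\theta_\omega)$ for each keyword. Its parameters are

$$\lambda=1/Z(c)\in[8,8.5],\qquad\tau=(2\lambda-1)^{\ell_0+\ell_1}\,3^{\Delta-p\theta}.\tag{7}$$

Number the probes $j=1,\dots,m-1$, so that $m\le N^{24}$, and let $d=m$. Put $\lambda_0=1$, $\beta_0=2$, and $\beta_j=\varepsilon/(\tau_j\sqrt{\lambda_j})$ for $j\ge1$. Replacing $e_0$ by $-e_0$ in the input space if necessary, assume $u^\top We_0\ge0$ at initialization. Define

$$q_0=2\sin\frac{\pi}{4\cdot3^{T_0}},\quad\sigma=\frac{2q_0}{\|We_0+u\|},\quad x_j=\sigma\sqrt{m\lambda_j}\,e_j,\quad y_j=\frac{\sqrt{m\lambda_j}}{\sigma}\beta_j.\tag{8}$$

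### 4.3 Scalar compression

In the variables $A_j=\sigma We_j$ and $U=\sigma u$, the update (2) becomes

$$A_j\leftarrow A_j-\eta\lambda_j(A_j^\top U-\beta_j)U,\qquad U\leftarrow U-\eta\sum_j\lambda_j(A_j^\top U-\beta_j)A_j.\tag{9}$$

With the variables evaluated at time $T$, the normalized loss is

$$\mathcal E(\eta):=\frac{2\sigma^2}{\varepsilon^2}\mathcal L^{(T)}(\eta)=\frac{(A_0^\top U-2)^2}{\varepsilon^2}+\sum_{j\ge1}\frac{(A_j^\top U/\beta_j-1)^2}{\tau_j^2}.\tag{10}$$

We compare (9) with the scalar recursion

$$\begin{aligned}q_{s+1}&=F_\eta(q_s):=q_s+\eta q_s(2-q_s^2),\\ \alpha_{s+1}(\lambda)&=(1-\eta\lambda q_s^2)\,\alpha_s(\lambda)+\eta\lambda q_s,\qquad\alpha_0=0,\end{aligned}\tag{11}$$

and write $r(\lambda)=q_T\alpha_T(\lambda)-1$. We have $F_1(2\sin t)=2\sin3t$. For $\eta\in[0,1]$, the map $F_\eta$ is a convex combination of $F_1$ and the identity, so it preserves $[-2,2]$. It also fixes $\pm\sqrt2$.

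**Proposition 4.2 (Uniform compression).** *For every $\eta\in[0,1]$ and $j\ge1$, at time $T$,*

$$|A_0^\top U-q_T^2|\le\sqrt\varepsilon,\qquad|A_j^\top U/\beta_j-1-r(\lambda_j)|\le\sqrt\varepsilon .$$

*Proof sketch.* The long initial phase aligns the two layers, and the feedback from the probes stays negligible. See Appendix A.2. □

Call $\eta\in[0,1]$ *feasible* if $|q_T^2-2|\le2\sqrt\varepsilon$ and $|r(\lambda_j)|\le2\tau_j$ for all $j\ge1$. Since every $\tau_j\ge\sqrt\varepsilon$, the inequality $\mathcal E(\eta)\le1$ implies that $\eta$ is feasible.

## 5 Stable probes and rigidity

The reduction must control every learning rate in $[0,1]$, including those whose orbits make some residuals small by accidental cancellation. The first lemma shows that no history can cancel all stable probes at once.

**Lemma 5.1 (Arrival leaves a trace).** *There is an absolute constant $\kappa>0$ with the following property. Let $\eta\in[1-\kappa,1]$ and $\chi=\pm\sqrt2$. If $|q_{t+1}-\chi|\le\kappa<|q_t-\chi|$, then*

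$$|\alpha_{t+1}(\lambda)-1/\chi|\ge1/100\quad\text{for some }\lambda\in[1/4,2/5].$$

*Proof sketch.* The choice $\lambda=1/(\eta q_s^2)$ erases all history before step $s$ in (11). We apply it at the last step with $|q_s|>1$. See Appendix A.3. □

Put $t_1=T_1-4N$ and $t_2=T_2+2\Delta$. Call $\eta\in[0,1]$ *locked* if $1-\eta\le3^{2N-\ell_0}$ and, for one of $\chi=\pm\sqrt2$, we have $|q_s-\chi|\le2\sqrt\varepsilon$ for all $t_2\le s\le T$.

**Proposition 5.2 (Rigidity).** *Every feasible learning rate is locked.*

*Proof sketch.* By Lemma 5.1, the grid tolerances force a long final rest. During that rest, each step multiplies the cluster residuals by at least $1-\eta$. Their tolerances then force $1-\eta$ to be exponentially small. See Appendix A.4. □

## 6 Unstable probes and string decoding

Let $\Phi(\varphi)=\operatorname{dist}(3\varphi,\mathbb Z)$ on $[0,1/2]$. This map is $3$-Lipschitz and fixes $0$, $1/4$ and $1/2$. It describes the evolution of $q^2=Z(\varphi)$ under $F_1$.

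**Lemma 6.1 (Product formula).** *Let $\eta$ be locked. Choose $\varphi_{t_1}\in[0,1/2]$ with $Z(\varphi_{t_1})=q_{t_1}^2$, and put $\varphi_{s+1}=\Phi(\varphi_s)$ and $z_s=Z(\varphi_s)$. Then:*

1. *$|z_s-q_s^2|\le3^{-\ell_0/2}$ for $t_1\le s\le t_2$.*
2. *$\varphi_s=1/4+o(1)$ as $N\to\infty$, for $s=t_1$ and for $t_2\le s\le t_2+5p$.*
3. *Every unstable probe $(c,\theta)$ satisfies*

$$\frac{|r(\lambda)|}{\tau}=\frac{3^{p\theta-\Delta}}{(2\lambda-1)^{4N+2\Delta}}\Big(\Theta\,\Pi(c)+O(3^{-\ell_0})\Big),\qquad\Pi(c)=\prod_{s=t_1}^{t_2-1}\Big|1-\frac{z_s}{Z(c)}\Big|,\tag{12}$$

*where $\Theta$ lies between two positive absolute constants.*

*Proof sketch.* The first rest amplifies each unstable probe until the additive term in (11) is negligible. See Appendix A.5. □

An orbit that spells the first $h$ letters of $\omega$ passes within about $3^{-hp}$ of $c(\omega)$. Thus $-p^{-1}\log_3\Pi(c(\omega))$ measures the score $S(\omega)$. The next two propositions make this precise in each direction.

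**Proposition 6.2 (Soundness).** *If $\mathcal E(\eta)\le1$ for some $\eta\in[0,1]$, then $G$ has a Hamiltonian path.*

*Proof sketch.* The probe at $c=1/18$ forces the orbit to stay near zero between short bursts. The bursts form a weighted text, and the keyword probes enforce the quotas. See Appendix A.6. □

**Proposition 6.3 (Completeness).** *If $G$ has a Hamiltonian path, then $\mathcal E(\eta)\le3^{-\Delta}$ for some $\eta\in[0,1]$.*

*Proof sketch.* The intermediate value theorem gives a learning rate that writes the required text and fits sample $0$ exactly. See Appendix A.7. □

## 7 Consequences for learning-rate transfer

### 7.1 Tuning through proxies

**Corollary 7.1 (No efficient tuner).** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, for every rational dataset and unary $T$, with probability at least $2/3$, a rational $\hat\eta\in[0,1]$ satisfying*

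$$\mathcal L_\infty^{(T)}(\hat\eta)\le2^{T^{1/12}}\min_{\eta\in[0,1]}\mathcal L_\infty^{(T)}(\eta).$$

*Proof sketch.* On the hard instances, the loss at $\hat\eta$ can be evaluated in polynomial time, and its value decides the instance. See Appendix A.8. □

This covers grid search, Bayesian optimization, hypergradient methods and extrapolation from proxies, whenever their total running time is polynomial.

### 7.2 Nonlinear networks

The infinite-width μP (mean-field) network with one hidden layer is $f(x)=\mathbb E[u\,\phi(w^\top x)]$, where $(w,u)$ is initially standard Gaussian in $\mathbb R^{d+1}$. For $M$ samples with residuals $r_i$, the simultaneous updates are

$$w\leftarrow w-\frac\eta M\sum_ir_i\,u\,\phi'(w^\top x_i)\,x_i,\qquad u\leftarrow u-\frac\eta M\sum_ir_i\,\phi(w^\top x_i).$$

**Corollary 7.2 (Rectifying activations).** *Suppose $\phi$ is Lipschitz, $\phi(t)-\phi(-t)=t$, and $\phi'(t)+\phi'(-t)=1$. Then the gap problem of Theorem 3.2, without the additional restrictions on the data, is NP-hard for this network. Examples are ReLU with $\phi'(0)=1/2$, GELU, SiLU and softplus.*

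*Proof.* Replace each sample $(x_j,y_j)$ of (1) by the two samples $\pm(2x_j,y_j)$. Suppose $(w,u)$ is a linear function of its initial value. Its law is then symmetric, so $f(\pm2x_j)=\pm\mathbb E[u\,w^\top x_j]$, and paired residuals are opposite. Summing over each pair turns the updates into

$$w\leftarrow w-\frac\eta m\sum_jr_ju\,x_j,\qquad u\leftarrow u-\frac\eta m\sum_jr_j\,w^\top x_j.$$

Linearity is therefore preserved. The coefficients of $(w,u)$ follow (2) from the initialization $I_{d+1}$, and the two losses agree for all $\eta$ and $T$. □

## 8 Discussion and limitations

Training a second linear layer turns a convex tuning problem into an inapproximable one. The difficulty appears next to the datasets for which Feng found three tied optimizers. At long horizons, the learning rates that fit the dominant sample can spell out every ordering of the dominoes, and small label components decide among them.

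**Limitations.** The result is a worst-case statement. Although $K$ is well conditioned, the inputs and labels have magnitudes $2^{\pm\mathrm{poly}}$, which places training in a very rich feature-learning regime. The good learning rates lie in exponentially narrow windows just below $\eta=1$. This endpoint is the largest rate for which $F_\eta$ preserves $[-2,2]$, and it is twice the stability threshold of the fixed points $\pm\sqrt2$. It is the attainable loss that is hard to approximate; in our instances the coarse location of the good rates is known in advance.

We do not treat the unrestricted range $\eta\ge0$, or a range confined below the stability threshold. At finite width, the dataset depends on the initialization. The exponent $1/12$ has not been optimized.

**Future directions.** It remains open whether hardness persists for three or more trained matrices, for labels of polynomially bounded range, or below the edge of stability. A polynomial-time guarantee under random perturbations of the learning rate would help explain why tuning is easy in practice.

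## A Proofs of the main results

Throughout, $\Gamma$ denotes a quantity of size $3^{O(N^{34})}$ that may change between occurrences. Thus $\Gamma\sqrt\varepsilon=o(1)$. For $j\ge1$, both $\tau_j$ and $\beta_j/\varepsilon$ lie in $[1/\Gamma,\Gamma]$.

Put $g_s=\min(1,3^{s-T_0})$. Since $|F_\eta(q)|\le3|q|$ on $[-2,2]$, we have

$$|q_s|\le2g_s,\qquad\prod_{s<T}\big(1+O(g_s^2)\big)\le\Gamma,\qquad|\alpha_s(\lambda_j)|\le\Gamma,\qquad g_0\le\varepsilon^2.\tag{13}$$

### A.1 Proof of Lemma 4.1

**From a path to a text.** For each vertex $v$ on the path, with successor $w_i$, write

$$v\bar v\;\;w_i\bar v\;\;w_{i+1}\bar v\;\cdots\;w_{i-1}\bar v.$$

End with the domino of the sink. Each domino is used once and every keyword occurs, so every quota is met.

**Rounding a weighted text.** We have $C(a)\ge n_a-\zeta$ for each of at most $N$ letters, while $\sum_aC(a)\le2k+\zeta$ and $\sum_an_a=2k$. Hence $C(a)\le n_a+N\zeta$. The domino quotas then give $C(w\bar v)\ge1-(N+1)\zeta$.

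An unbarred letter $w$ has at most $n_w$ positions of weight $1$, and each of its $n_w$ dominoes needs a different one. So each domino has exactly one counted occurrence, and its second position has weight at least $1-(N+1)\zeta$. Mark these $2k$ distinct positions. The unmarked positions have total weight at most $\zeta+k(N+1)\zeta\le1/20$.

Delete the unmarked positions and reset all weights to $1$. The result is an ordering of the dominoes. A counted occurrence of a word either ends at an unmarked position or consists entirely of marked positions. Thus each score decreases by at most $3/20$. The new scores are integers, so they meet the quotas.

**From an ordering to a path.** By the third quota, each edge domino $w_{i-1}\bar v$ is followed by the letter $w_i$. In particular, the last domino is a vertex domino. If $v\bar v$ is not last, let $\pi(v)$ be the letter following it. The letter $w$ begins $\operatorname{indeg}(w)+1$ dominoes, and $\operatorname{indeg}(w)$ of them follow edge dominoes. Hence $\pi$ is injective.

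Let $v$ be a vertex other than the sink. If $w_i$ is not $\pi(v)$, then $\bar vw_i$ occurs exactly once, and the fourth quota forces $w_{i-1}\bar v$ to be followed by $w_i\bar v$. These successions cannot hold for every $i$, since they would form a cycle. So $\pi(v)$ is defined and equals some $w_i$, and $w_{i-1}\bar v$ is not followed by $w_i\bar v$.

For every other in-neighbor $v'$ of $w_i$, injectivity of $\pi$ shows that $w_i\bar v'$ follows an edge domino of $v'$. The only remaining possibility is that $w_{i-1}\bar v$ is followed by $w_i\bar w_i$, and $v\bar v$ by $w_i\bar v$. The next vertex domino after that of $v$ therefore belongs to its out-neighbor $\pi(v)$. The vertex dominoes, in order, form a Hamiltonian path. □

### A.2 Proof of Proposition 4.2

Let $P=(A_0+U)/2$, $M=(A_0-U)/2$, and

$$R=\eta\big(\|P\|^2-\|M\|^2-2\big),\qquad Q=\eta\sum_{j\ge1}\lambda_j(A_j^\top U-\beta_j)A_j.$$

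Then (9) gives

$$P_{s+1}=(1-R_s)P_s-Q_s/2,\qquad M_{s+1}=(1+R_s)M_s+Q_s/2.$$

Initially $P_0=q_0\hat e$ for a unit vector $\hat e$. The sign choice before (8) gives $\|M_0\|\le q_0\le2g_0$, and together with (3) it gives $\|A_j(0)\|\le\Gamma g_0$.

We prove by induction that $\|P_s\|,\|M_s\|\le3g_s$. Assume this at all times before $t$. The recursion

$$A_j\leftarrow(I-\eta\lambda_jUU^\top)A_j+\eta\lambda_j\beta_jU$$

and (13) give $\|A_j(s)\|\le\Gamma(g_0+\beta_jg_s)$ for $j\ge1$ and $s\le t$. Hence $\|Q_s\|\le\Gamma\varepsilon g_s$ for $s<t$.

Since $|1-2\eta|\le1$, we have $|1+R_s|\le1+O(g_s^2)$. Therefore

$$\|M_s\|\le(2g_0+\Gamma\varepsilon g_s)\prod_{i<s}\big(1+O(g_i^2)\big),\qquad s\le t.$$

This is at most $\Gamma\varepsilon$. It is also at most $3g_s$, because the product is $1+o(1)$ when $s\le T_0/2$, and $\Gamma g_0=o(g_s)$ when $s>T_0/2$.

The map $P\mapsto(1+2\eta-\eta\|P\|^2)P$ sends $q_s\hat e$ to $q_{s+1}\hat e$. Its Lipschitz constant on the ball of radius $3g_s$ is at most $3+O(g_s^2)$. Thus $E_s=\|P_s-q_s\hat e\|$ satisfies

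$$E_0=0,\qquad E_{s+1}\le\big(3+O(g_s^2)\big)E_s+\Gamma\varepsilon g_s.$$

Dividing by $g_{s+1}$ and using (13) gives $E_s\le\Gamma\varepsilon g_s$ for $s\le t$. So $\|P_t\|\le3g_t$, which closes the induction.

It follows that $A_0$ and $U$ stay within $\Gamma\varepsilon$ of $q_s\hat e$. Finally, $B_s=\|A_j(s)/\beta_j-\alpha_s(\lambda_j)\hat e\|$ satisfies

$$B_0\le\Gamma g_0/\varepsilon\le\Gamma\varepsilon,\qquad B_{s+1}\le\big(1+O(g_s^2)\big)B_s+\Gamma\varepsilon.$$

So $B_T\le\Gamma\varepsilon$. Taking inner products and using $\Gamma\varepsilon\le\sqrt\varepsilon$ proves both claims. □

### A.3 Proof of Lemma 5.1

By the symmetry $(q,\alpha)\mapsto(-q,-\alpha)$, assume $\chi=\sqrt2$. In this proof only, $o(1)$ refers to $\kappa\to0$.

The preimages of $\sqrt2$ under $F_1$ are $\sqrt2$, $2\sin15^\circ=0.5176\ldots$, and $-2\sin75^\circ$. Since $F_\eta$ expands near its fixed point, $q_t$ is within $o(1)$ of one of the last two.

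On $[-1,1]$, the map $F_\eta$ preserves signs and multiplies absolute values by at least $1.9$. Let $s\le t$ be the last time with $|q_s|>1$, and put $s=-1$ if there is none. The values $q_i$ with $s<i\le t$ then lie in $(0,0.52]$ and have sum at most $1.1$. At these steps, for $\lambda\in[1/4,2/5]$,

$$\alpha_{i+1}\le\max(\alpha_i,0)+\lambda q_i.$$

If $s=-1$, this gives $\alpha_{t+1}\le0.44$, which proves the claim.

Otherwise $|q_s|>1.63$. This is clear if $s=t$. If $s<t$, it follows from $F_\eta>0.55$ on $[1,1.63]$ and the oddness of $F_\eta$. Choose $\lambda=1/(\eta q_s^2)\in[1/4,2/5]$, so that $\alpha_{s+1}=1/q_s$. If $q_s<0$, we again obtain $\alpha_{t+1}\le0.44$.

Suppose $q_s>0$. Then $s<t$, and $q_{s+1}>0$ implies $q_s^2<3+o(1)$. Hence $\eta\lambda\ge1/3-o(1)$ and $\alpha_{s+1}\ge0.577$. Each remaining step applies

$$\alpha\mapsto\alpha+\eta\lambda q_i(1-q_i\alpha).$$

This map is increasing, and it is at least the identity on $\alpha\le1$.

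If $s=t-1$, then $q_s=2\sin55^\circ+o(1)$, so $\alpha_t\ge0.61$. If $s<t-1$, then $q_{t-1}=2\sin5^\circ+o(1)$, so

$$\alpha_t\ge0.577+\tfrac13(0.174)(1-0.175\cdot0.577)-o(1)>0.61.$$

In both cases,

$$\alpha_{t+1}\ge0.61+\tfrac13(0.517)(1-0.518\cdot0.61)-o(1)>0.72>\frac1{\sqrt2}+\frac1{100}.$$

Fix $\kappa$ small enough for these estimates, and so that $F_\eta$ expands on the $\kappa$-neighborhoods of $\pm\sqrt2$. □

### A.4 Proof of Proposition 5.2

For $\chi=\pm\sqrt2$, put $D_s(\lambda)=\alpha_s(\lambda)-1/\chi$. Then

$$D_{s+1}=(1-\eta\lambda q_s^2)D_s+\eta\lambda q_s(1-q_s/\chi).\tag{14}$$

Suppose $|q_s-\chi|\le2\sqrt\varepsilon$ for all $t\le s\le T$. Then $t\ge T_0$ by (13), and iterating (14) gives, for every probe,

$$r(\lambda)=\chi(1-2\eta\lambda)^{T-t}D_t(\lambda)+O(\Gamma\sqrt\varepsilon).\tag{15}$$

Now let $\eta$ be feasible. From $1\le|q_T|\le(1+2\eta)^Tq_0$ we get $1-\eta=O(\ell/T)<\kappa$. Let $\chi$ be the one of $\pm\sqrt2$ nearest to $q_T$. Let $t_*$ be the first time such that $|q_s-\chi|\le\kappa$ throughout $[t_*,T]$. By expansion, $|q_s-\chi|\le|q_T-\chi|\le2\sqrt\varepsilon$ on this interval. Put $\ell_*=T-t_*\le\ell$. By (15), every stable probe satisfies

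$$(1-2\eta\lambda)^{\ell_*}|D_{t_*}(\lambda)|\le2\tau.\tag{16}$$

**Length of the final rest.** On the complex disc $|\lambda-1/4|\le1/4$ we have $|1-\eta\lambda q_s^2|\le1$, and hence

$$|\alpha_s(\lambda)|\le\ell+1.\tag{17}$$

By Cauchy's estimate, $D_{t_*}$ is $O(\ell)$-Lipschitz on $[1/4,2/5]$. Lemma 5.1 therefore gives a grid point with $|D_{t_*}|\ge1/200$. At that point, (6) and (16) yield

$$(1-2\lambda)^{\ell_*}\le O(3^\Delta)\,(1-2\lambda)^{\ell_1}.$$

Since $0<1-2\lambda\le1/2$, we conclude that $\ell_*\ge\ell_1-2\Delta$. Equivalently, $t_*\le t_2$.

**Size of $1-\eta$.** We now have $t_*-T_0\le2\ell_0$. So the polynomial $D_{t_*}$ is bounded by $e^{O(\ell_0)}$ on the circle $|\lambda|=2$, while $|D_{t_*}(0)|=1/\sqrt2$. Let $I$ be its interpolating polynomial at the cluster nodes $\nu_i=1/2-i\delta$. Hermite's formula gives

$$|D_{t_*}(0)-I(0)|=\left|\frac1{2\pi}\oint_{|\lambda|=2}\frac{D_{t_*}(\lambda)}{\lambda}\prod_{i=1}^J\frac{\nu_i}{\lambda-\nu_i}\,d\lambda\right|\le e^{O(\ell_0)}3^{-J}=o(1).$$

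Lagrange's formula gives $|I(0)|\le J(2\delta)^{1-J}\max_i|D_{t_*}(\nu_i)|$. Hence $|D_{t_*}(\nu_i)|\ge\delta^J/2$ at some node.

At this node, $1-2\eta\nu_i\ge1-\eta$ and $\tau\le3^\Delta(3J\delta)^{\ell_1}$. So (16) implies

$$(1-\eta)^\ell\le(1-\eta)^{\ell_*}\le4\cdot3^\Delta(3J)^{\ell_1}\delta^{\ell_1-J}.$$

Take $\ell$-th roots. Since $(\ell_1-J)/\ell\ge1-2/\ell_0$ and $\delta^{-2/\ell_0}\le9$, we obtain $1-\eta=O(J\delta)\le3^{2N-\ell_0}$. □

### A.5 Proof of Lemma 6.1

**The initial ascent.** At $\eta=1$, we have $q_s=2\sin(3^{s-T_0}\pi/4)$ for $s\le T_0$. On $[0,1]$, the value $F_\eta(q)$ increases in both $q$ and $\eta$. Thus $q_s(\eta)\le q_s(1)$ for $s\le T_0$. Each step multiplies the difference by at most $3$ and adds at most $4(1-\eta)g_s$. Moreover, $q_{T_0}\le F_\eta(2\sin15^\circ)$. It follows that, for all $\eta\in[0,1]$,

$$0.89(1-\eta)\le\sqrt2-q_{T_0}\le2T_0(1-\eta).\tag{18}$$

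Let $\eta$ be locked and $\lambda\in[8,9]$. For $s\le T_0-2$, the multipliers $1-\eta\lambda q_s^2$ lie in $[0,1]$. So

$$0\le\alpha_{T_0-1}\le\lambda\sum_{s\le T_0-2}q_s\le\lambda\pi/12.$$

Since $q_{T_0-1}=2\sin15^\circ+o(1)$,

$$\alpha_{T_0}\ge\lambda\big(0.517-0.262\,(9\cdot0.268-1)\big)>1.1.$$

Hence $\alpha_{T_0}-1/\sqrt2$ lies between two positive constants.

**The first rest.** The distance $d_s=|q_s-\sqrt2|$ satisfies $d_{s+1}\le(3+O(d_s))d_s$. By (18) and the definition of locking, $d_s\le3^{-N}3^{s-t_1}$ for $T_0\le s\le t_1$. Iterating (14) with $\chi=\sqrt2$ gives

$$|\alpha_{t_1}|\asymp(2\lambda-1)^{\ell_0-4N}\ge15^{\ell_0-4N}.\tag{19}$$

**The window $[t_1,t_2]$.** Its length is at most $2H$. On $[-2,2]$, the map $F_1$ is $9$-Lipschitz and $|F_\eta-F_1|\le4(1-\eta)$. This proves claim 1. It follows that $\varphi_{t_2}=1/4+O(3^{-\ell_0/2})$. Together with $d_{t_1}\le3^{-N}$, this proves claim 2.

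The $\Phi$-orbit of each probe point $c$ reaches the fixed point $1/2$ within $3p$ steps. For $t_1\le s\le t_2$, the orbits of $c$ and $\varphi_s$ are therefore at least $1/5$ apart after $t_2-s+3p\le3H$ steps. Hence $|\varphi_s-c|\ge3^{-3H}/5$. Also, since $Z$ is increasing on $[0,1/2]$ and $c$ is close to $1/18$,

$$|1-Z(\varphi)/Z(c)|\asymp|\varphi-c|\qquad\text{uniformly for }\varphi\in[0,1/2].\tag{20}$$

So replacing $1-\eta\lambda q_s^2$ by $1-\lambda z_s$ changes each multiplier by a relative error $O(3^{3H-\ell_0/2})$. Consequently,

$$|\alpha_{t_2}|=(1+o(1))\,|\alpha_{t_1}|\,\Pi(c)+O\big(e^{O(H)}\big).$$

Apply (15) with $t=t_2$, use (19), and divide by the tolerance (7). This gives (12). □

### A.6 Proof of Proposition 6.2

The learning rate is feasible, and hence locked. Since $p\theta\le N^{10}$, formula (12) gives

$$\Pi(c)\le3^{-p\theta+O(\Delta)}\quad\text{for every unstable probe.}\tag{21}$$

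**The orbit is sparse.** We have $z_{s+1}=z_s(3-z_s)^2$. Let $\xi_1,\xi_2,\xi_3$ be $4\sin^210^\circ$, $4\sin^250^\circ$, $4\sin^270^\circ$. Then

$$1-z_{s+1}=\prod_{i=1}^3(1-z_s/\xi_i),\qquad4-z_{s+1}=(1-z_s)^2(4-z_s).$$

Here $\xi_1=Z(1/18)$, $\xi_2>2$, and $3.5<\xi_3<4$. On $[0,4]$ we therefore have $|1-z/\xi_2|\le1$ and $|1-z/\xi_3|\le e^{-z/4}$. The first identity and the telescoped second identity give

$$\Pi(1/18)\exp\Big(-\frac14\sum_{s=t_1}^{t_2-1}z_s\Big)\ge\prod_{s=t_1}^{t_2-1}|1-z_{s+1}|=\Big(\frac{4-z_{t_2+1}}{4-z_{t_1+1}}\Big)^{1/2}=1+o(1).$$

By (21),

$$\sum_{s=t_1}^{t_2-1}z_s=O(\Delta).\tag{22}$$

**The weighted text.** Call $s\in[t_1,t_2)$ an *event* with letter $a$ if $|\varphi_s-c_a|\le3^{-2N}$. Let $s_1<\dots<s_b$ be the events, with letters $a_1,\dots,a_b$. By (22), $b=O(\Delta)$. Put $s_{b+1}=t_2$ and $l_i=\min(1,(s_{i+1}-s_i)/p)$. The total weight is at most

$$(t_2-t_1)/p=2k+O(\Delta/p).$$

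Fix a keyword $\omega$ of length $r\le3$, and put $\Lambda_i=-\log_3|\varphi_{s_i}-c(\omega)|$. The steps with $z_s\le0.05$ contribute at least $-O(\Delta)$ in total to $\log_3\Pi(c(\omega))$. There are $O(\Delta)$ other steps. By (20), each of them contributes at least $-O(N)$ if it is not an event, and $-\Lambda_i-O(1)$ if it is the event $s_i$. So (21) gives

$$\sum_i\Lambda_i\ge p\theta_\omega-O(N\Delta).\tag{23}$$

**Close visits spell prefixes.** We first describe the orbit $\Phi^t(c(\omega))$, using (5).

- At $t=hp$ with $0\le h<r$, it is within $3^{-p}$ of the code of $\omega_{h+1}$.
- During the next $N$ steps, it is within $3^{N-p}$ of $3^{1-N}\mathbb Z$.
- At all other times $t<rp$, it is below $1/50$, or equal to $1/18$ or $1/6$.
- For $t\ge rp$, it equals $1/2$.

Points of the last three kinds are at distance at least $3^{-N-1}$ from every code. In addition, no $N+1$ consecutive points all lie in $(1/5,1/3)$.

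Fix $i$ and put $\Lambda=\min(\Lambda_i,4p)-4N$. Suppose $\Lambda\ge0$. Since $\Phi$ is $3$-Lipschitz,

$$|\varphi_{s_i+t}-\Phi^t(c(\omega))|\le3^{-3N}\qquad\text{for }0\le t\le\Lambda+N.$$

Claim 2 of Lemma 6.1 now forces $s_i+\Lambda<t_2$. Among the times $s_i+t$ with $0\le t\le\Lambda$, the events are exactly those with $t\in\{0,p,\dots,(r-1)p\}$, and their letters are $\omega_1,\omega_2,\dots$ in order. At times with $rp\le t\le\Lambda$ we have $z_{s_i+t}>3$. So (22) gives $\Lambda\le rp+O(\Delta)$, and in particular $\Lambda_i=\Lambda+4N$.

Let $h<r$ be maximal with $hp\le\Lambda$. The events $i,\dots,i+h$ spell $\omega_1\cdots\omega_{h+1}$, and the first $h$ of them have weight $1$. Moreover, $\Lambda-hp$ is bounded both by $s_{i+h+1}-s_{i+h}$ and by $p+O(\Delta)$. Thus

$$\Lambda_i\le p\,(h+l_{i+h})+O(\Delta).$$

The occurrences starting at position $i$ contribute at least $h+l_{i+h}$ to $S(\omega)$. If instead $\Lambda<0$, then $\Lambda_i<4N$. Summing over the $O(\Delta)$ events and using (23), we obtain

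$$S(\omega)\ge\theta_\omega-O(\Delta^2/p)=\theta_\omega-O(N^{-3}).$$

Lemma 4.1 yields a Hamiltonian path. □

### A.7 Proof of Proposition 6.3

Let $a_1\cdots a_{2k}$ be the text given by Lemma 4.1, and put

$$\varphi^*=\sum_{i=1}^{2k}c_{a_i}3^{-(i-1)p}+\tfrac14\,3^{-H}.$$

Then $\varphi^*=1/18+o(1)$ and $3^H\varphi^*\equiv1/4\pmod1$.

**Writing the text.** For $\eta\in[1-\delta,1]$, write $q_s=2\sin\pi(1/4+\vartheta_s)$ during the first rest, and define $\psi(\eta)=1/4+3^{\ell_0}\vartheta_{T_0}$. This function is continuous, with $\psi(1)=1/4$. By (18), $\psi(1-\delta)<0$. Choose a subinterval on which $\psi$ ranges exactly over

$$[\varphi^*-3^{-H-4p},\ \varphi^*+3^{-H-4p}].$$

Since $F_\eta(q)-F_1(q)=-(1-\eta)q(2-q^2)$, we have $\vartheta_{s+1}=-3\vartheta_s(1+O(\delta))$ whenever $|\vartheta_s|\le0.07$. On our subinterval, this condition holds for $T_0\le s<T_1$, because $|\psi-1/4|<0.2$. As $\ell_0$ is even, $1/4+\vartheta_{T_1}=\psi+O(\ell_0\delta)$. The Lipschitz comparison with $F_1$ then gives

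$$q_s^2=Z(3^{s-T_1}\psi)+O(3^{-\ell_0/2}),\qquad T_1\le s\le T_2.\tag{24}$$

**Fitting sample $0$.** By (24), the quantity $q_{T_2}^2-2$ takes values of both signs with magnitude at least $3^{-4p}$. Shrink the subinterval so that it ranges exactly over $[-9^{-\ell_1},9^{-\ell_1}]$. Each of the next $\ell_1$ steps then multiplies $q_s^2-2$ by a factor in $[-4,-2]$. So $q_T^2-2$ takes values of both signs with magnitude greater than $\sqrt\varepsilon$.

By Proposition 4.2 and the intermediate value theorem, some $\eta$ in the subinterval satisfies $A_0^\top U=2$ at time $T$. Fix this $\eta$. We have $|q_T^2-2|\le\sqrt\varepsilon$, and hence $|q_s^2-2|\le\sqrt\varepsilon$ throughout $[T_2,T]$, with $q_s$ of constant sign. In particular, $\eta$ is locked.

**Stable probes.** Apply (15) with $t=T_2$. By (17) and $\eta\ge1-\delta$, we get $|r(\lambda)|/\tau=O(\ell\,3^{-\Delta})$.

**Unstable probes.** In $\Pi(c)$, the $4N$ factors before $T_1$ contribute at most $e^{O(N)}$. The $2\Delta$ factors from $T_2$ onward contribute $(2\lambda-1)^{2\Delta}(1+o(1))$.

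For $T_1\le s<T_2$, formula (24) and Lemma 6.1 give

$$z_s=Z(3^{s-T_1}\varphi^*)+O(3^{-4p}).$$

Each block of $p$ steps consists of at most $N+1$ initial steps followed by a geometric ascent from near zero. Hence these $z_s$ have sum $O(N^2)$, and every factor is at most $e^{9z_s}$.

Suppose that $a_ia_{i+1}\cdots$ and a keyword $\omega$ have a longest common prefix of length $h\ge1$. By (5) and (20), the factor of $\Pi(c(\omega))$ at time $T_1+(i-1)p$ is $O(3^{-hp})$. These prefix lengths sum to $S(\omega)\ge\theta_\omega$. For every unstable probe, including the one with $\theta=0$, we therefore have

$$\Pi(c)\le(2\lambda-1)^{2\Delta}\,3^{-p\theta+O(N^2)}.$$

By (12), $|r(\lambda)|/\tau\le3^{-\Delta+O(N^2)}$.

The first term of (10) vanishes. Proposition 4.2 now gives $\mathcal E(\eta)\le m\,3^{-2\Delta+O(N^2)}\le3^{-\Delta}$. □

### A.8 Proofs of Theorem 3.2 and Corollary 7.1

Take the least admissible $N$, so that $m$ and $T$ are polynomial in the size of $G$. In the μP case, use the initialization $I_{d+1}$ and multiply the inputs (8) by $\sqrt d$, as required by Proposition 3.1. By Propositions 6.2 and 6.3, the minimum of $\mathcal E$ on $[0,1]$ is at most $3^{-\Delta}$ if $G$ has a Hamiltonian path, and exceeds $1$ otherwise.

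**Rational data.** The numbers in (8) are given by arithmetic operations, square roots and sines. They have magnitudes $2^{\pm\mathrm{poly}(N)}$ and can be computed to polynomially many bits in polynomial time.

By Appendix A.2, the weights stay bounded by $2^{\mathrm{poly}(N)}$ throughout training, uniformly for $\eta\in[0,1]$. On a unit neighborhood of this region, the update and the loss are $2^{\mathrm{poly}(N)}$-Lipschitz in the weights, the data and $\eta$. Errors are therefore amplified by at most $2^{\mathrm{poly}(N)}$ over $T$ steps.

Rounding the nonzero data entries to sufficiently many, but polynomially many, bits thus changes $2\sigma^2\mathcal L^{(T)}/\varepsilon^2$ by at most $3^{-\Delta}$ uniformly on $[0,1]$. The same estimate shows that this quantity can be evaluated to accuracy $3^{-\Delta}$ in polynomial time at any given rational $\eta\in[0,1]$.

**The gap.** Choose a rational $\gamma$ with

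$$2\cdot3^{-\Delta}\le2\sigma^2\gamma/\varepsilon^2\le3\cdot3^{-\Delta}.$$

For the rounded data, the minimum loss is at most $\gamma$ if $G$ has a Hamiltonian path, and at least $3^\Delta\gamma/6$ otherwise. Since $T^{1/12}=(1+o(1))\Delta$, we have $3^\Delta/6>4\cdot2^{T^{1/12}}$.

The rounded Gram matrix is diagonal. Its condition number is at most $36$, because all $\lambda_j$ lie in $[1/4,8.5]$. Finally,

$$\|y-y_0e_0\|\le\Gamma\varepsilon\|y\|\le2^{-\sqrt T}\|y\|.$$

This proves Theorem 3.2.

For Corollary 7.1, run the proposed algorithm on this instance and evaluate the loss at its output. If $G$ has a Hamiltonian path, that loss is at most $2^{T^{1/12}}\gamma$ with probability at least $2/3$. Otherwise it always exceeds four times this value. The evaluation distinguishes the two cases, which would place directed Hamiltonian path in BPP. □
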